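# Noise Gain and the Measurement Cost of Compressive Interference Cancellation

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask how many measurements an $M\times N$ sensing matrix needs if interference on any $K_I$ coordinates, identified after acquisition, must be cancellable while the restricted isometry property (RIP) is retained for $K_S$-sparse signals. The projection method of Davenport, Boufounos and Baraniuk pays order $K_I\ln(eN/K_I)$ measurements for the interference. We prove that this cost is necessary for every matrix and every filter of bounded noise gain, provided that $2K_S\ge (N/K_I)^\gamma$ for a fixed $\gamma>0$. Without a bound on the gain, we determine the optimal order for all $K_S$ and $K_I$, at any fixed isometry constant below $\sqrt2-1$. When $N=K_I^{\alpha}$ and $K_S=K_I^{\beta}$ with fixed $0<\beta<1<\alpha$, the two answers are $\Theta(K_I\ln K_I)$ and $\Theta(K_I)$. The filters attaining the smaller count at most double the expected energy of white noise.

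## I. Introduction

### A. Motivation

Consider measurements $y=\Phi(x_S+x_I)$, where $x_I$ is supported on a known set $J$ of at most $K_I$ indices and $x_S$ is $K_S$-sparse and supported off $J$. Davenport, Boufounos and Baraniuk [1] remove $x_I$ by applying the orthogonal projection $P_J$ whose nullspace is spanned by the columns indexed by $J$. They show that if $\Phi$ has the RIP of order $2K_S+K_I$, with good enough constants, then the remaining columns of $P_J\Phi$ have the RIP of order $2K_S$. A single matrix with

$$M=O\!\left((K_S+K_I)\ln\frac{eN}{K_S+K_I}\right) \tag{1}$$

rows therefore serves every $J$.

The logarithm in such bounds is usually explained as the price of locating an unknown support. Here the filter is told $J$, yet (1) still charges a logarithm for each interfering coordinate. We show that, unless $K_S$ is very small, the need for this charge depends on how much the filter may amplify worst-case noise.

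### B. Applications

A guarantee for all $J$ matters when $\Phi$ is fixed in hardware and the interference may depend on it, as with a jammer that knows the receiver. It also matters when stored measurements are later queried with adaptively chosen sets $J$. For a unit-norm column $\phi_i$, the surviving energy $\|P_J\phi_i\|_2^2$ is the near–far resistance studied in multiuser detection [11].

### C. Contrast to earlier work

The constants of [1] were revisited in [2, 3]. Bandeira, Scheinberg and Vicente [4] showed that projection need not worsen them at all. They also showed that, for one $J$ fixed in advance, $O(K_I+K_S\ln(eN/K_S))$ Gaussian measurements suffice. The guarantees for all $J$ in [1–4], like those for recovery with partially known support in [5, 6], assume the RIP of order at least $K_I$. They thus inherit the count (1).

Standard lower bounds for sparse recovery rest on packing arguments [7–9]. We use one in Section IV, but it yields only $M=\Omega(K_I)$ in the polynomial regime described in the abstract. Our bound for bounded gain instead strengthens a theorem of Garnaev and Gluskin [7]. For $2M\le N\le M^{O(1)}$, they find a null vector with $\|h\|_2^2\ge cM^{-1}\ln(N/M)\|h\|_1^2$. We show that this much energy, up to a constant depending on $\gamma$, can be placed on only $(N/M)^\gamma$ coordinates.

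Oblique operators have been used to correct anisotropic sensing ensembles [10]. Our filters correct rare, adversarially selected deviations of an isotropic ensemble.

### D. Contributions

We prove the following: *(i)* when $2K_S\ge(N/K_I)^\gamma$, the count (1) is optimal for filters of bounded gain, and the cost $K_I\ln(eN/K_I)$ is necessary even for stable nonlinear decoders; *(ii)* Gaussian matrices admit filters that trade a larger gain for fewer measurements; and *(iii)* with unrestricted gain, these filters attain the optimal order among all matrices and all linear filters.

## II. Compressive Sensing Background

Throughout, $K_S,K_I\ge1$ and $N\ge 2K_S+K_I$. We abbreviate

$$s=2K_S,\qquad K=K_I,\qquad w=s\ln\frac{eN}{s},\qquad H=K\ln\frac{eN}{K}.$$

There are at most $e^w$ index sets of size at most $s$, and at most $e^H$ of size at most $K$. The letter $J$ always denotes a possibly empty set with $|J|\le K$. The symbols $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the operator norm. A *Gaussian matrix* with $m$ rows has independent $\mathcal N(0,1/m)$ entries.

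A matrix $A$ has the RIP of order $s$ with constant $\delta$ if

$$(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2$$

for all $s$-sparse $x$. We call a matrix $W$ a *$\delta$-filter for $J$* if $W\Phi_J=0$ and $W\Phi_{J^c}$ has this property. Its *gain* is $\|W\|\max_j\|\phi_j\|_2$, where the $\phi_j$ are the columns of $\Phi$. Every such filter satisfies $W=WP_J$.

The following theorem explains why these filters are useful.

**Theorem 1** (Candès [12]). *Let $A$ have the RIP of order $2K_S$ with $\delta<\sqrt2-1$. If $x$ is $K_S$-sparse and $\|y-Ax\|_2\le\epsilon$, then every minimizer $\widehat x$ of $\|z\|_1$ subject to $\|y-Az\|_2\le\epsilon$ obeys $\|\widehat x-x\|_2\le C_\delta\epsilon$, where $C_\delta$ depends only on $\delta$.*

We also use four standard facts.

- **(F1)** If $\Gamma$ is $p\times q$ with independent $\mathcal N(0,1)$ entries, then $\|\Gamma\|>\sqrt p+\sqrt q+t$ has probability at most $e^{-t^2/2}$. For $p\ge q$, so does $\sigma_{\min}(\Gamma)<\sqrt p-\sqrt q-t$ [13].
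- **(F2)** If $z\sim\mathcal N(0,I_m/m)$, then $\Pr(\|z\|_2\le\epsilon)\le(\sqrt e\,\epsilon)^m$, by the Chernoff bound for $\chi^2$ variables.
- **(F3)** An $\epsilon$-separated subset of the unit ball of a $d$-dimensional normed space has at most $(1+2/\epsilon)^d$ points.
- **(F4)** For $1\le t<N$, there are at least $(N/4t)^{t/2}$ subsets of $\{1,\dots,N\}$ of size $t$ whose pairwise intersections have size less than $t/2$ [8].

## III. Cancellation with Bounded Gain

We seek a sparse signal whose measurements lie close to the span of $K$ other columns. The main step is to find a null vector that has a few large entries and little $\ell_1$ mass elsewhere. Put

$$\lambda=1+\min\{\ln(N/M),\ \ln s\}.$$

**Lemma 1.** *Let $\Phi$ be any $M\times N$ matrix with $N\ge2M$. There are a vector $h$ with $\Phi h=0$ and a set $S$ with $|S|\le s$ such that $h_S\ne0$ and*

$$\|h_S\|_2^2\ge \frac{c\lambda}{M}\,\|h_{S^c}\|_1^2 .$$

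We build the large entries one at a time, compensating for each by reweighting the other columns. As in the barrier method of [14], an averaging argument selects each step and a potential function controls its effect. The difficulty is that a weight may cross zero, which increases the $\ell_1$ mass. We limit this by choosing among about $\ln s$ step sizes.

*Proof:* If $s>M$, take a null vector supported on $M+1$ columns. So assume $s\le M$. Let $n$ be the largest integer with $16^n\le\min\{s,N/M\}$. Then $\lambda\le4(n+1)$.

Suppose first that $n<80$. Let $\Pi$ be the orthogonal projection onto the nullspace of the first $2M$ columns. Its trace is at least $M$, so $\Pi_{ii}\ge1/2$ for some $i$. The vector $h=\Pi e_i$ satisfies $h_i=\|h\|_2^2\ge1/2$. Hence $\|h\|_1^2\le2Mh_i\le4Mh_i^2$, and $S=\{i\}$ suffices.

Now let $n\ge80$, and set

$$D=M+1,\qquad \theta=\frac1{8D},\qquad N'=2^{n+3}D\le N.$$

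Keep only the first $N'$ columns. Let $X$ be the $D\times N'$ matrix with columns $X_j=(\phi_j,1)$.

*The potential.* Define the nonnegative function

$$f(u)=\begin{cases}u\ln(1+N'u),&u\ge0,\\ n|u|,&u<0.\end{cases}$$

Since $N'\theta=2^n$, we have $f(u)\ge nu/2$ for $u>\theta$. We claim that for $0<u\le\theta$ and all real $z$,

$$\frac{f(u(1+z))+f(u(1-z))}{2}\le f(u)+uz^2+2nu|z|\,\mathbf 1_{\{|z|>1\}}. \tag{2}$$

To see this, put $L=\ln(1+N'u)\le n$ and $\mu=N'u/(1+N'u)\le1$. For $v\ge-1$,

$$f(u(1+v))=u(1+v)\bigl(L+\ln(1+\mu v)\bigr)\le u(1+v)(L+\mu v).$$

If $|z|\le1$, averaging over $v=\pm z$ gives (2). If $|z|>1$, the two values of $f$ on the left of (2) are at most $2u|z|(n+|z|)$ and $nu|z|$, and (2) follows again.

*The invariants.* Let $p^0$ have all entries equal to $1/N'$. We maintain a vector $p\in\mathbb R^{N'}$, a set $S$, and for each $i\in S$ a step size $\tau_i$ from

$$\mathcal T=\{2^{-1}D^{-1/2},\dots,2^{-n}D^{-1/2}\}.$$

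Write $E=D\sum_{i\in S}\tau_i^2$ and $F=\sum_{j\notin S}f(p_j)$. We require:

1. $Xp=Xp^0$, so that in particular $\sum_jp_j=1$;
2. $|p_i-p_i^0|\ge\tau_i/2$ and $|p_i|\le2\tau_i$ for all $i\in S$;
3. $F\le1+10E$.

These hold initially with $p=p^0$ and $S=\emptyset$. We add indices to $S$ as long as $E<n/200$.

Each addition increases $E$ by between $4^{-n}$ and $1/4$. The process therefore stops, and at all times $E\le n/100$ and $|S|\le4^nE\le s$. Since $D\ge16^n$, the Cauchy–Schwarz inequality also gives

$$\sum_{i\in S}|p_i|\le2\sqrt{|S|E/D}\le \frac{n2^{-n}}{50}\le\frac18. \tag{3}$$

*Choosing an index.* Suppose $E<n/200$. Then $F\le1+n/20\le n/16$. The entries outside $S$ that exceed $\theta$ thus sum to at most $2F/n\le1/8$. By (3), the set

$$\mathcal A=\{j\notin S:\ 0<p_j\le\theta\}$$

satisfies $\sum_{j\in\mathcal A}p_j\ge1/2$.

Let $Z=\sum_{j\in\mathcal A}p_jX_jX_j^*$. Since

$$\sum_{j\in\mathcal A}p_jX_j^*Z^\dagger X_j=\operatorname{rank}Z\le D,$$

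some $i\in\mathcal A$ has $\Lambda:=X_i^*Z^\dagger X_i\le2D$. Put $\xi_j=X_j^*Z^\dagger X_i$. As $X_i$ lies in the range of $Z$,

$$\sum_{j\in\mathcal A}p_j\xi_jX_j=X_i,\qquad \sum_{j\in\mathcal A}p_j\xi_j^2=\Lambda.$$

Consequently $d=e_i-\sum_{j\in\mathcal A}p_j\xi_je_j$ satisfies $Xd=0$.

*Choosing a step size.* For any real $\xi$, summing a geometric series gives

$$\sum_{\tau\in\mathcal T}\tau^{-1}\mathbf 1_{\{\tau|\xi|>1\}}\le2|\xi|.$$

Apply this to $\xi_j$, multiply by $p_j|\xi_j|$, and sum over $j\in\mathcal A$. Since $|\mathcal T|=n$, some $\tau\in\mathcal T$ satisfies

$$\sum_{j\in\mathcal A}p_j|\xi_j|\,\mathbf 1_{\{\tau|\xi_j|>1\}}\le\frac{2\tau\Lambda}{n}. \tag{4}$$

*Taking the step.* Add $i$ to $S$, set $\tau_i=\tau$, and replace $p$ by one of $p\pm\tau d$. Invariant 1 is preserved, and the entries already in $S$ do not change.

We have $d_i=1-p_i\Lambda\in[3/4,1]$. Before the step, both $p_i$ and $p_i^0$ lie in $(0,\theta]$. Also $\theta\le\tau/8$, because $\tau\ge2^{-n}D^{-1/2}\ge1/D$. Hence invariant 2 holds for either sign.

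The nonnegative term $f(p_i)$ leaves $F$, and every other entry in $\mathcal A$ becomes $p_j(1\mp\tau\xi_j)$. By (2) and (4), the increase in $F$, averaged over the two signs, is at most

$$\tau^2\Lambda+2n\tau\cdot\frac{2\tau\Lambda}{n}=5\tau^2\Lambda\le10D\tau^2.$$

One of the signs therefore preserves invariant 3, and we choose it.

*Conclusion.* At termination let $h=p-p^0$, padded with zeros. Then $\Phi h=0$ and

$$\|h_S\|_2^2\ge \frac{E}{4D}\ge\frac{n}{800D}.$$

Since $F\le1+n/10\le n/8$, the negative entries of $p$ outside $S$ have total magnitude at most $1/8$. With (3), this gives $\|p_{S^c}\|_1\le11/8$. Thus $\|h_{S^c}\|_1\le3$, which proves the lemma. ∎

We now replace $h_{S^c}$ by a $K$-sparse vector, using Maurey's sampling argument [15]. Below, $1/0$ is read as $\infty$.

**Theorem 2.** *Let $N\ge2M$, and let all columns of $\Phi$ have norm at most one. There are a set $J$ and an $s$-sparse unit vector $x$ supported off $J$ such that*

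$$\frac1{\|P_J\Phi x\|_2^2}\ \ge\ \frac1{\|\Phi x\|_2^2}+\frac{cK\lambda}{M}.$$

*Proof:* Take $h$ and $S$ from Lemma 1, scaled so that $x=h_S$ is a unit vector. Put $v=\Phi x=-\Phi h_{S^c}$ and $\rho=\|h_{S^c}\|_1$, so that $\rho^2\le M/(c\lambda)$. We may assume $v\ne0$.

Draw $K$ indices independently from $S^c$, choosing $j$ with probability $|h_j|/\rho$. Let $J$ be the set drawn, and let $Y$ be the average of the $K$ vectors $-\rho\operatorname{sign}(h_j)\phi_j$. Then $\mathbb EY=v$, $\mathbb E\|Y-v\|_2^2\le\rho^2/K$, and $P_JY=0$. For every real $t$,

$$\mathbb E\|P_Jv\|_2^2\le\mathbb E\|v-tY\|_2^2\le(1-t)^2\|v\|_2^2+t^2\rho^2/K.$$

The minimum of the right side over $t$ is $(\|v\|_2^{-2}+K/\rho^2)^{-1}$. Some outcome $J$ does at least this well. ∎

To turn this into a measurement count, let $a$ and $b$ be the best constants for which

$$a\|x\|_2^2\le\|P_J\Phi x\|_2^2\le b\|x\|_2^2$$

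holds for all $J$ and all $s$-sparse $x$ supported off $J$.

**Theorem 3.** *Suppose that $s\ge(N/K)^\gamma$ with $0<\gamma\le1$, and let $\Phi$ be any $M\times N$ matrix.*

*(a) If $a>0$ and $b/a\le1+\eta$, where $\eta\ge\sqrt{K/N}$, then $M\ge c\gamma H/\eta$.*

*(b) If every $J$ has a $\tfrac12$-filter of gain at most $g$, then $M\ge c\gamma H/g^2$.*

*(c) The bound in (b) also holds if the columns have norm at most one and every $J$ has a decoder $\Delta_J$, linear or not, with*

$$\|\Delta_J(\Phi(x_S+x_I)+e)-x_S\|_2\le g\|e\|_2$$

*for all $K_S$-sparse $x_S$ supported off $J$, all $x_I$ supported on $J$, and all $e$.*

*Proof:* We first show in each case that

$$N\ge2M\quad\Longrightarrow\quad cK\lambda/M\le\eta, \tag{5}$$

where $\eta=2g^2$ in (b) and $\eta=g^2$ in (c).

For (a), rescale so that $b=1$. Taking $J=\emptyset$ shows that $\|\Phi x\|_2\le1$ for all $s$-sparse unit vectors. Theorem 2 then gives $1/a\ge1+cK\lambda/M$.

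For (b), rescale so that the largest column norm is one. Since $W=WP_J$, we have $\frac12\|x\|_2^2\le g^2\|P_J\Phi x\|_2^2$. Thus $1/a\le2g^2$, and Theorem 2 gives (5).

For (c), write an $s$-sparse $x$ supported off $J$ as $u-v$, with $u$ and $v$ both $K_S$-sparse and supported off $J$. The decoder maps $\Phi u$ to $u$. But $\Phi u$ is also a measurement of $v$ with interference on $J$ and noise $P_J\Phi x$. Hence $\|x\|_2\le g\|P_J\Phi x\|_2$. So $1/a\le g^2$, and (5) follows.

In (b) and (c) we have $a\le1$, so $\eta\ge1$. Thus $\eta\ge r^{-1/2}$ in all cases, where $r=N/K$. If $M\ge Kr^{3/4}/2$, then

$$\eta M\ge Kr^{1/4}/2\ge H/8.$$

Otherwise $N/M>2r^{1/4}$. Then (5) applies with $\lambda\ge(\gamma/4)\ln(er)$, which gives the claim. ∎

A routine Gaussian estimate shows that part (a) also has the correct dependence on $\eta$.

**Proposition 1.** *Let $0<\eta\le1$. If $\Phi$ is Gaussian and $M\ge C(w/\eta^2+H/\eta)$, then $1-\eta/3\le a\le b\le1+\eta/3$ with probability at least $1-3e^{-w}$. In particular, $b/a\le1+\eta$.*

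*Proof:* Apply (F1) with $t=2\sqrt w$ and take a union bound. Outside an event of probability $2e^{-w}$, all singular values of all $\Phi_S$ with $|S|\le s$ lie within $3\sqrt{w/M}$ of one.

For disjoint $J$ and $S$, condition on $\Phi_J$ and express $(I-P_J)\Phi_S$ in an orthonormal basis of the range of $\Phi_J$. By (F1) with $t=2\sqrt{w+H}$, outside an event of probability $e^{-w-H}$ all such pairs satisfy

$$\|(I-P_J)\Phi_S\|\le4\sqrt{(w+H)/M}.$$

The result follows from $\|P_J\Phi x\|_2^2=\|\Phi x\|_2^2-\|(I-P_J)\Phi x\|_2^2$. ∎

So for fixed $\gamma$, with $s\ge(N/K)^\gamma$ and $\max\{\sqrt{K/N},w/H\}\le\eta\le1$, the least $M$ permitting $b/a\le1+\eta$ is $\Theta(H/\eta)$.

## IV. Cancellation with Large Gain

With fewer measurements, some $J$ makes the projection nearly erase some signal. For a Gaussian matrix, however, the damage is confined to a small set of columns. We cancel those columns along with $J$, and then restore their coefficients by least squares.

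The next lemma analyzes this repair. Its failure probability is $3G^{-m/2}$, whereas the unrepaired RIP with fixed $\delta$ fails with probability at least $e^{-O(m)}$. The extra factor $\ln G$ in the exponent is what saves measurements.

**Lemma 2.** *Let $0<\delta<1$ and $G\ge40$. Let $A$ be a Gaussian matrix with at most $N$ columns and $m\ge C\delta^{-4}G^5w$ rows. With probability at least $1-3G^{-m/2}$, there is a matrix $V$ such that $VA$ has the RIP of order $s$ with constant $\delta$, and*

$$\|V\|\le G,\qquad\|V\|_F^2\le2m.$$

*Proof:* Set $\epsilon=\delta/(4G)$ and $R=\lceil16\epsilon^{-2}\ln G\rceil$. For large enough $C$,

$$Rs\le Rw\le\epsilon^2m/16. \tag{6}$$

For a set of columns $T$, let $Q_T$ be the orthogonal projection onto the range of $A_T$. Call a nonempty set $S\subseteq T^c$ with $|S|\le s$ *bad for $T$* if $\|Q_TA_S\|>\epsilon$, or if $A_S$ has a singular value outside $[1-\epsilon,1+\epsilon]$. Starting from $T=\emptyset$, add bad sets to $T$ until none remains.

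*Few sets are added.* Fix disjoint sets $S_1,\dots,S_R$ of size at most $s$, and write $T_i=S_1\cup\dots\cup S_i$, with $T_0=\emptyset$. By (6), $\sqrt{|T_{i-1}|}+\sqrt s\le\epsilon\sqrt m/2$. Conditionally on $A_{T_{i-1}}$, (F1) therefore shows that $S_i$ is bad for $T_{i-1}$ with probability at most $3e^{-\epsilon^2m/8}$.

The earlier events depend only on $A_{T_{i-1}}$, so these bounds multiply. A union bound over sequences shows that the procedure makes $R$ or more additions with probability at most

$$\bigl(3e^{w-\epsilon^2m/8}\bigr)^R\le e^{-R\epsilon^2m/16}\le G^{-m}.$$

*The added columns are not too dependent.* At most $e^{Rw}\le e^{m/16}$ sets $T$ are unions of at most $R$ sets of size at most $s$. Each has $|T|\le m/16$. For a fixed nonempty such $T$, (F1) gives $\Pr(\|A_T\|>G)\le G^{-m}$.

By (F3), the unit sphere of $\mathbb R^T$ has a $G^{-2}$-net with at most $(3G^2)^{m/16}$ points. If $\|A_T\|\le G$ and $\sigma_{\min}(A_T)<1/G$, then some net point $z$ has $\|A_Tz\|_2\le2/G$. By (F2), the probability that any such $T$ has $\sigma_{\min}(A_T)<1/G$ is at most

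$$e^{m/16}\Bigl(G^{-m}+(3G^2)^{m/16}(2\sqrt e/G)^m\Bigr)\le2G^{-m/2},$$

where we used $G\ge40$.

*The filter.* Exclude these events, and let $T$ be the final set. Define

$$Vy=\bigl(A_T^\dagger y,\ (I-Q_T)y\bigr),$$

with $V=I$ if $T$ is empty. Since $A_T^\dagger=A_T^\dagger Q_T$ and $\|A_T^\dagger\|\le G$, we have $\|V\|\le G$. By (6), $\|V\|_F^2\le|T|G^2+m\le2m$.

Let $x$ be $s$-sparse, and let $x'$ be its part outside $T$. Then

$$VAx=(x_T,\ Ax')+(A_T^\dagger Q_TAx',\ -Q_TAx').$$

The support of $x'$ is not bad for $T$. Hence the norm of the first term is within $\epsilon\|x\|_2$ of $\|x\|_2$, and the norm of the second is at most $(G+1)\epsilon\|x\|_2$. Since $(G+2)\epsilon\le\delta/3$, squaring gives the RIP. ∎

We apply the lemma once for each interference support.

**Theorem 4.** *Let $0<\delta<1$ and $G\ge40$, and let $\Phi$ be Gaussian with*

$$M\ge2K+C\left(\frac{G^5w}{\delta^4}+\frac{H}{\ln G}\right).$$

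*With probability at least $1-4e^{-M/8}$, every $J$ has a $\delta$-filter $W$ with gain at most $3G$ and $\|W\|_F^2\le2M$.*

*Proof:* Let $m=M-K\ge M/2$. For each $J$, choose an $m\times M$ matrix $U_J$ that depends only on $\Phi_J$, has orthonormal rows, and satisfies $U_J\Phi_J=0$. Then $A=\sqrt{M/m}\,U_J\Phi_{J^c}$ is Gaussian. With $V$ from Lemma 2,

$$W=\sqrt{M/m}\;VU_J$$

is a $\delta$-filter with $\|W\|\le\sqrt2\,G$ and $\|W\|_F^2\le2M$.

The lemma fails for some $J$ with probability at most $3e^HG^{-m/2}\le3G^{-m/4}\le3e^{-M/8}$. Since $w\ge\ln N$, (F1) also shows that all columns have norm at most two, except with probability $e^{-M/8}$. ∎

For white noise $e$ independent of $\Phi$ and $J$, the Frobenius bound gives $\mathbb E\|We\|_2^2\le2\,\mathbb E\|e\|_2^2$. The large gain acts in too few directions to change the total noise energy by much.

With a suitable $G$, this construction has the optimal order. Put

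$$k=K_S+K_I,\qquad B=2+\frac{K_I}{K_S},\qquad M_0=k\left(1+\frac{\ln(N/k)}{\ln B}\right).$$

**Theorem 5.** *Let $0<\delta<\sqrt2-1$.*

*(a) If $\Phi$ is Gaussian and $M\ge C\delta^{-4}M_0$, then every $J$ has a $\delta$-filter, with probability at least $1-4e^{-M/8}$.*

*(b) For any $\Phi$, if every $J$ has a $\delta$-filter, then for every $J$, each $K_S$-sparse $x$ supported off $J$ is the unique minimizer of $\|z\|_1$ subject to $P_J\Phi z=P_J\Phi x$.*

*(c) Any $\Phi$ with the recovery property in (b) has $M\ge M_0/20$.*

*Proof:* For (a), apply Theorem 4 with $G=40B^{1/10}$. Since $H\le k\ln(eN/k)$, we have $H/\ln G\le CM_0$. Since $K_S\le2k/B$ and $k/s\le B$,

$$G^5w\le\frac{Ck}{\sqrt B}\left(1+\ln B+\ln\frac Nk\right)\le CM_0.$$

For (b), any minimizer vanishes on $J$. Because $W=WP_J$, it also satisfies $W\Phi z=W\Phi x$. Theorem 1, applied to $W\Phi_{J^c}$ with $\epsilon=0$, gives $z=x$.

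For (c), we follow the packing method of [8, 9]. Let $\Phi h=0$. Let $S$ index the $K_S$ largest entries of $h$ in magnitude, $J$ the next $K_I$, and $T$ the rest. Since $P_J\Phi h_S=P_J\Phi(-h_T)$, recovery implies $\|h_S\|_1\le\|h_T\|_1$. Also $\|h_J\|_1\le(K_I/K_S)\|h_S\|_1$. Therefore

$$\|h\|_1\le B\|h_T\|_1. \tag{7}$$

In particular, no nonzero null vector is $k$-sparse, so $M\ge k$.

Give the range of $\Phi$ the norm $\|y\|_\Phi=\min\{\|z\|_1:\Phi z=y\}$. If $z$ is $k$-sparse and $\Phi h=0$, then $\|h_T\|_1\le\|z+h\|_1$. By (7) and the triangle inequality, $\|z\|_1\le(1+B)\|z+h\|_1$. Thus $\|\Phi z\|_\Phi\ge\|z\|_1/(1+B)$.

Apply (F4) with $t=\lfloor k/2\rfloor\ge k/3$. The images of the indicator vectors of those sets have norm at most $t$ and mutual distances at least $t/(1+B)$. By (F3),

$$(N/4t)^{t/2}\le(2B+3)^M\le B^{3M}.$$

Hence $k\ln(N/2k)\le18M\ln B$, which is trivially true as well when $N<2k$. Together with $M\ge k$, this gives $M_0\le20M$. ∎

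Part (b) shows that noiseless $\ell_1$ recovery never needs to compute the repaired filter. The projection of [1] already succeeds at the optimal count $\Theta(M_0)$.

Theorem 5 also completes the comparison with (1). If $s\le K$, then (1) has order $H$, which Theorem 3 matches when $s\ge(N/K)^\gamma$. If $s>K$, then $B<4$, and (1) has the same order as $M_0$.

## V. Comparison

Let $N=\lceil K^\alpha\rceil$ and $K_S=\lceil K^\beta\rceil$ with fixed $0<\beta<1<\alpha$. Fix $\delta<\sqrt2-1$ and let $K\to\infty$. We compare three requirements.

1) **One support, fixed in advance:** $O(K)$ Gaussian measurements suffice with projection [4].

2) **Every support, bounded gain:** $\Theta(K\ln K)$ measurements are necessary and sufficient, by Theorem 3 and Proposition 1. Projection attains this order.

3) **Every support, gain at most $K^{\epsilon}$ for any fixed $\epsilon>0$:** $\Theta(K)$ measurements are necessary and sufficient. Necessity follows from Theorem 5. For sufficiency, take $G=40K^{\epsilon'}$ in Theorem 4, with $0<\epsilon'<\min\{\epsilon,(1-\beta)/5\}$.

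The search for bad sets in Lemma 2 is exhaustive in general. When $\beta<1/4$, it can be made efficient. Apply Theorem 4 with RIP order two and constant $\delta/s$, so that only single columns and pairs are inspected. Gershgorin's theorem then gives the RIP of order $s$ with constant $\delta$. If also $\epsilon'<(1-4\beta)/5$, the count remains $O(K)$, and each filter is found with polynomially many real arithmetic operations.

## VI. Discussion

When $2K_S$ is at least a fixed power of $N/K_I$, no choice of matrix or bounded-gain filter improves the measurement count of [1] by more than a constant factor. Knowing the interference support does not remove the logarithm. In the polynomial regime of Section V, the logarithm disappears once the filter may amplify a few directions by a small power of $K_I$.

Two ranges are not settled here. For smaller $K_S$, Theorem 2 supplies only the factor $1+\ln s$, and we do not claim that (1) is optimal there. For gains $g$ that grow more slowly than any power of $K_I/K_S$, the interference term in our lower bound is $H/g^2$, while that in our construction is $H/\ln g$. The exact tradeoff between these remains to be determined.
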